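# A Short Proof of the Convergence Rate for Separable Expansion Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** The covariance of a random surface can be estimated by expanding the empirical covariance in separable terms and keeping the first $R$ of them. Masak, Sarkar and Panaretos derived the rate of convergence of this estimator from perturbation bounds for the individual terms. We prove their theorem using only the triangle inequality and the variance of a sample mean. The argument is a standard one for minimum-distance estimators, and here it gives a stronger statement: the scores of the expansion may have ties, and the stochastic error is of order $N^{-1/2}$ uniformly in $R$. Noisy measurements on a grid and pre-smoothed surfaces are covered as well.

## 1 Introduction

We study the accuracy with which the covariance $C$ of a random surface $X$ can be recovered from independent copies $X_1,\dots,X_N$, when the estimator must be a short sum of separable terms. Every square-integrable covariance kernel has an expansion
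$$
c(t,s,t',s')=\sum_{i\ge1}\sigma_i\,f_i(t,t')\,g_i(s,s'), \tag{1.1}
$$
with scores $\sigma_1\ge\sigma_2\ge\dots\ge0$ and orthonormal systems $(f_i)$ and $(g_i)$. Masak, Sarkar and Panaretos [10] estimate $C$ by the sum $\widehat C_{R,N}$ of $R$ separable terms that is closest to the empirical covariance in the Hilbert–Schmidt norm $\|\cdot\|_2$.

Their main result [10, Theorem 1] assumes that $\mathbb E\|X\|^4<\infty$ and $\sigma_1>\dots>\sigma_R>\sigma_{R+1}$. It states that
$$
\|\widehat C_{R,N}-C\|_2\le\Big(\sum_{i>R}\sigma_i^2\Big)^{1/2}+\mathcal O_{\mathbb P}\Big(\frac{a_R}{\sqrt N}\Big),
\qquad a_R=\|C\|_2\sum_{i=1}^R\frac{\sigma_i}{\alpha_i}, \tag{1.2}
$$
where $\alpha_i=\min\{\sigma_{i-1}^2-\sigma_i^2,\ \sigma_i^2-\sigma_{i+1}^2\}$ and $\sigma_0=\infty$.

The original proof is the only one of (1.2) known to us. It identifies the factors in (1.1) with eigenvectors of two auxiliary operators and aligns their signs with those of the estimated factors. It then applies an eigenvector perturbation bound [2, Lemma 4.3] to each factor, controls the scores by von Neumann's trace inequality, and adds up the errors. The gaps $\alpha_i$ enter through the eigenvectors.

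None of these steps is needed. A point of a set that is nearest to the empirical covariance is almost nearest to $C$, whatever the set. This elementary observation is not ours. It is the usual way to analyse minimum-distance estimators [4]. In low-rank matrix approximation, gap-free bounds of the same form appear in Achlioptas and McSherry [1] and in Drineas and Ipsen [5, Corollary 2], which are the closest precedents we know. Our contribution is to notice that the observation implies (1.2), because $a_R$ is never smaller than one.

For matrices, (1.1) goes back to the Kronecker product approximations of Van Loan and Pitsianis [14]. Tsiligkaridis and Hero [13] and Puchkin and Rakhuba [11] obtain finer rates in that setting, for a penalised estimator and under stronger tail assumptions. Their results do not contain (1.2).

The paper establishes the following.

1. We prove (1.2) in a non-asymptotic form, without the gap assumption and without the factor $a_R$ (Theorem 1). **The whole proof consists of Lemma B.1 and the first proof in Appendix C.1.** No other result of the paper is needed for it.
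2. The original proof also bounds the distance between the estimator and the truncation of $C$. We recover this by-product with a short separate argument that involves one gap instead of $R$ (Proposition 2).
3. We remove the gaps from the two companion results of [10] on discretely observed data (Theorems 2 and 3). The second of these needs a condition that is left implicit in [10], and we state it.

## 2 Mathematical Background

All Hilbert spaces are real and separable; see [8] for the standard notions used here. The Hilbert–Schmidt operators on $\mathcal H$ form a Hilbert space $\mathcal S_2(\mathcal H)$ with norm $\|\cdot\|_2$. For $x\in\mathcal H$, the operator $x\otimes x:y\mapsto\langle x,y\rangle x$ satisfies $\|x\otimes x\|_2=\|x\|^2$.

From now on, $\mathcal H=\mathcal H_1\otimes\mathcal H_2$. Given $A\in\mathcal S_2(\mathcal H_1)$ and $B\in\mathcal S_2(\mathcal H_2)$, the *separable* operator $A\,\tilde\otimes\,B$ sends $x\otimes y$ to $Ax\otimes By$. Inner products of such operators factorise:
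$$
\langle A\,\tilde\otimes\,B,\ A'\,\tilde\otimes\,B'\rangle=\langle A,A'\rangle\langle B,B'\rangle .
$$

A random element $X$ of $\mathcal H$ with $\mathbb E\|X\|^2<\infty$ has covariance $C=\mathbb E(Z\otimes Z)$, where $Z=X-\mathbb EX$. If $\bar\xi$ is the average of $N$ independent copies of a square-integrable random element $\xi$ of any Hilbert space, then
$$
\mathbb E\|\bar\xi-\mathbb E\xi\|^2=\frac{\mathbb E\|\xi\|^2-\|\mathbb E\xi\|^2}{N}\le\frac{\mathbb E\|\xi\|^2}{N}, \tag{2.1}
$$
since the cross terms vanish by independence when the square is expanded.

## 3 Methodology

### 3.1 The Separable Expansion

The singular value decomposition in $\mathcal S_2(\mathcal H)\simeq\mathcal S_2(\mathcal H_1)\otimes\mathcal S_2(\mathcal H_2)$ writes any $C\in\mathcal S_2(\mathcal H)$ as
$$
C=\sum_{i\ge1}\sigma_i\,A_i\,\tilde\otimes\,B_i,\qquad \sigma_1\ge\sigma_2\ge\dots\ge0, \tag{3.1}
$$
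with $(A_i)$ and $(B_i)$ orthonormal. If the sum is finite, the remaining scores are set to zero. In the terminology of [10], (3.1) is a *separable expansion*, and the number of non-zero scores is the *degree-of-separability*.

Let $\mathcal M_R$ be the set of operators of degree at most $R$, and let $C_R\in\mathcal M_R$ be the sum of the first $R$ terms of (3.1). The operators $A_i\,\tilde\otimes\,B_i$ are orthonormal, so
$$
\beta_R:=\|C-C_R\|_2=\Big(\sum_{i>R}\sigma_i^2\Big)^{1/2}. \tag{3.2}
$$

The next statement is the classical theorem of Schmidt [12] and of Eckart and Young [6].

**Proposition 1.** *For every $C\in\mathcal S_2(\mathcal H)$ and every expansion (3.1), the truncation $C_R$ is a nearest point to $C$ in $\mathcal M_R$.*

### 3.2 Estimation

Let $\widehat C_N=N^{-1}\sum_{n=1}^N(X_n-\bar X)\otimes(X_n-\bar X)$ be the empirical covariance. The estimator is defined in [10] by
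$$
\widehat C_{R,N}\in\operatorname*{arg\,min}_{G\in\mathcal M_R}\|\widehat C_N-G\|_2. \tag{3.3}
$$
Proposition 1 shows that a minimiser can be found by truncating an expansion of $\widehat C_N$. The proof of the main theorem uses only the definition (3.3). If there are several minimisers, our bounds hold for all of them at once.

## 4 Asymptotic Theory

Throughout this section, $X_1,\dots,X_N$ are independent copies of a random element $X$ of $\mathcal H$ with $\mathbb E\|X\|^4<\infty$. Its covariance $C$ has the expansion (3.1), and we write
$$
\kappa=\big(\mathbb E\|X-\mathbb EX\|^4\big)^{1/2},\qquad \Delta_N=\|\widehat C_N-C\|_2 .
$$

### 4.1 Fully Observed Functional Data

**Theorem 1.** *For all $N,R\ge1$,*
$$
\|\widehat C_{R,N}-C\|_2\le\Big(\sum_{i>R}\sigma_i^2\Big)^{1/2}+2\Delta_N,
\qquad\text{and}\qquad
\mathbb E\Delta_N\le\frac{2\kappa}{\sqrt N}. \tag{4.1}
$$
*If moreover $\sigma_1>\dots>\sigma_R>\sigma_{R+1}$, then $a_R\ge R$ and (1.2) holds.*

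The bias term is that of (1.2), with the same coefficient one. The stochastic term does not involve $R$. The bound therefore applies also when $R$ grows with $N$, or when it is selected from the data.

**Remark 1.** Consistency holds for every sequence $R_N\to\infty$, with no restriction on its growth. If $\sigma_i=\mathcal O(i^{-\tau})$ with $\tau>1/2$, then $\beta_R=\mathcal O(R^{1/2-\tau})$, and any $R_N\ge N^{1/(2\tau-1)}$ gives an error of order $\mathcal O_{\mathbb P}(N^{-1/2})$. The rate reported in [10] for $\sigma_i\sim i^{-\tau}$, $\tau>1$, is $N^{-(2\tau-1)/(4\tau+3)}$. Neither (1.2) nor (4.1) explains why a small $R$ can outperform the empirical covariance in finite samples, as it does in the simulations of [10].

A gap becomes relevant when the target is $C_R$ rather than $C$, since $C_R$ is not unique if $\sigma_R=\sigma_{R+1}>0$. Only the gap at the truncation level matters.

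**Proposition 2.** *If $\sigma_R>\sigma_{R+1}$, then*
$$
\|\widehat C_{R,N}-C_R\|_2\le\frac{2\sigma_R}{\sigma_R-\sigma_{R+1}}\,\Delta_N .
$$
*If $\sigma_1>\dots>\sigma_R>\sigma_{R+1}$, the right-hand side is at most $2\sqrt2\,a_R\Delta_N=\mathcal O_{\mathbb P}(a_R/\sqrt N)$.*

For matrices, Breiding and Vannieuwenhoven [3, Theorem 2] show that $\sigma_R/(\sigma_R-\sigma_{R+1})$ is the exact condition number of best rank-$R$ approximation under infinitesimal perturbations. Proposition 2 holds for perturbations of any size, at the cost of a factor of two.

### 4.2 Data Observed on a Regular Grid

Let $\mathcal H=\mathcal L_2([0,1]^2)$ and $c(u,v)=\operatorname{Cov}(X(u),X(v))$. Divide $[0,1]^2$ into a regular $K_1\times K_2$ array of pixels $I_1,\dots,I_P$. There are $P=K_1K_2$ of them, each of diameter $h=(K_1^{-2}+K_2^{-2})^{1/2}$. As in [10], the measurement of the $n$-th surface on $I_p$ is $X_n^K[p]+E_n[p]$, under one of two schemes.

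- **(S1)** The paths of $X$ are continuous, and $X_n^K[p]=X_n(u_p)$ at a fixed point $u_p\in I_p$.
- **(S2)** $X_n^K[p]$ is the average of $X_n$ over $I_p$.

The errors $E_n[p]$ are i.i.d. and independent of the surfaces. They have mean zero, variance $\nu^2$ and fourth moment $\gamma^2<\infty$. Let $Y_n^K$ be the step function that takes the measured value on each pixel. Let $\widehat C_N^K$ be the empirical covariance of $Y_1^K,\dots,Y_N^K$, and let $\widehat C_{R,N}^K$ be a nearest point to it in $\mathcal M_R$.

**Theorem 2.** *Suppose that $c$ is $L$-Lipschitz on $[0,1]^4$, and that (S1) or (S2) holds. For each $\varepsilon\in(0,1)$ there is a constant $M$, depending only on $\varepsilon$, $\kappa$ and $\gamma$, such that for any $N,K_1,K_2$, with probability at least $1-\varepsilon$,*
$$
\|\widehat C_{R,N}^K-C\|_2\le\beta_R+\frac{M}{\sqrt N}+5Lh+\frac{2\nu^2}{\sqrt{K_1K_2}}
\qquad\text{for all }R\ge1 .
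$$

In [10, Theorem 2], the stochastic term is $\mathcal O_{\mathbb P}(a_R/\sqrt N)$, uniformly in the grid. The coefficients $5$ and $2$ are replaced there by $16a_R+\sqrt2$ and $8\sqrt2a_R+1$, and three further non-negative terms appear. Since $a_R\ge1$, that bound follows from Theorem 2.

### 4.3 Unbalanced Design

For irregularly placed measurements, the procedure of [10] first smooths each surface. Let $\widetilde C_N$ be the empirical covariance of the smoothed surfaces, and let $\widetilde C_{R,N}$ be a nearest point to it in $\mathcal M_R$.

**Theorem 3.** *If $\|\widetilde C_N-\widehat C_N\|_2=\mathcal O_{\mathbb P}(b_N)$, then, uniformly in $R$,*
$$
\|\widetilde C_{R,N}-C\|_2\le\beta_R+\mathcal O_{\mathbb P}\big(b_N+N^{-1/2}\big).
$$

This gives the remainder $\mathcal O_{\mathbb P}(a_Rb_N)$ of [10, Theorem 3] whenever $N^{-1/2}=\mathcal O(b_N)$. The proof in [10] uses this condition tacitly, and it cannot be dropped. To see this, let $X$ be a constant surface of standard normal height, measured without noise and smoothed by averaging. Then $\widetilde C_N=\widehat C_N$, so any $b_N$ is allowed, and $\beta_1=0$. Yet the error for $R=1$ is the distance between a sample variance and $1$, which has exact order $N^{-1/2}$.

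## 5 Appendices

Appendix A recalls the textbook proof of Proposition 1. Appendix B contains two deterministic inequalities, and Appendix C deduces the results of Section 4.

### A Proof of the Result in Section 3

*Proof of Proposition 1.* Take $G\in\mathcal M_R$. Let $\Pi$ be the orthogonal projection of $\mathcal S_2(\mathcal H_1)$ onto the span of the at most $R$ left factors of $G$ with non-zero scores. The numbers $p_i=\|\Pi A_i\|_2^2$ lie in $[0,1]$, and $\sum_ip_i\le R$ by Bessel's inequality.

The operator $C'=\sum_i\sigma_i(A_i-\Pi A_i)\,\tilde\otimes\,B_i$ is orthogonal to both $C-C'$ and $G$. Hence
$$
\|C-G\|_2^2\ge\|C'\|_2^2=\sum_i\sigma_i^2-\sum_i\sigma_i^2p_i .
$$
The right-hand side is at least $\beta_R^2$, because
$$
\sum_i\sigma_i^2p_i\le\sum_{i\le R}(\sigma_i^2-\sigma_R^2)p_i+\sigma_R^2\sum_ip_i\le\sum_{i\le R}\sigma_i^2 .\qquad\square
$$

### B Perturbation Bounds

In both lemmas, $C$ has the expansion (3.1), $F\in\mathcal S_2(\mathcal H)$ is arbitrary, and $G$ is a nearest point to $F$ in $\mathcal M_R$.

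**Lemma B.1.** $\ \|G-C\|_2\le\beta_R+2\|F-C\|_2$.

*Proof.* Since $C_R\in\mathcal M_R$, we have $\|G-F\|_2\le\|C_R-F\|_2$. Therefore
$$
\|G-C\|_2\le\|G-F\|_2+\|F-C\|_2\le\|C_R-F\|_2+\|F-C\|_2\le\|C_R-C\|_2+2\|F-C\|_2 .\qquad\square
$$

The second lemma is used only for Proposition 2. Its proof prolongs the segment from $C_R$ to $C$ for as long as $C_R$ remains a nearest point. This idea comes from Federer's work on sets of positive reach [7, Theorem 4.8]; see Luke [9] for the related prox-regularity of sets of low-rank matrices.

**Lemma B.2.** *If $\sigma_R>\sigma_{R+1}$ and $\rho=\sigma_{R+1}/\sigma_R$, then $\|G-C_R\|_2\le2(1-\rho)^{-1}\|F-C\|_2$.*

*Proof.* Put $T=C-C_R$, $W=F-C$ and $D=G-C_R$. We first show that
$$
2\langle T,D\rangle\le\rho\|D\|_2^2. \tag{B.1}
$$
If $\rho=0$, then $T=0$ and this is clear. Otherwise, $C_R+T/\rho$ has an expansion with the same factors as $C$ and with the non-increasing scores
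$$
\sigma_1,\ \dots,\ \sigma_R,\ \sigma_{R+1}/\rho,\ \sigma_{R+2}/\rho,\ \dots
$$
By Proposition 1, this operator is at least as close to $C_R$ as to $G$. That is, $\|T/\rho\|_2^2\le\|T/\rho-D\|_2^2$, and expanding gives (B.1).

Next, $F$ is at least as close to $G$ as to $C_R$, so $\|T+W-D\|_2^2\le\|T+W\|_2^2$. Expanding and using (B.1), we get
$$
\|D\|_2^2\le2\langle T,D\rangle+2\langle W,D\rangle\le\rho\|D\|_2^2+2\|W\|_2\|D\|_2 ,
$$
which proves the claim. $\square$

### C Proofs of the Results in Section 4

#### C.1 Fully Observed Functional Data

*Proof of Theorem 1.* The first inequality in (4.1) is Lemma B.1 with $F=\widehat C_N$. For the second, put $Z_n=X_n-\mathbb EX$, so that
$$
\widehat C_N-C=\Big(\frac1N\sum_{n=1}^NZ_n\otimes Z_n-C\Big)-\bar Z\otimes\bar Z .
$$
Apply (2.1) to $\xi=Z\otimes Z$ and to $\xi=Z$. With the Cauchy–Schwarz inequality, this gives
$$
\mathbb E\Delta_N\le\Big(\frac{\mathbb E\|Z\|^4}{N}\Big)^{1/2}+\frac{\mathbb E\|Z\|^2}{N}\le\frac{2\kappa}{\sqrt N}.
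$$

Now suppose that $\sigma_1>\dots>\sigma_{R+1}$. For $i\le R$ we have $0<\alpha_i\le\sigma_i^2\le\sigma_i\|C\|_2$, so $a_R\ge R\ge1$. By Markov's inequality, for every $t>0$,
$$
\mathbb P\Big(2\Delta_N>\frac{t\,a_R}{\sqrt N}\Big)\le\frac{4\kappa}{t}.
$$
Together with the first inequality in (4.1), this is (1.2). $\square$

*Proof of Proposition 2.* The first claim is Lemma B.2 with $F=\widehat C_N$. For the second, use $\sigma_R+\sigma_{R+1}\le\sqrt2\,\|C\|_2$ to get
$$
\frac{\sigma_R}{\sigma_R-\sigma_{R+1}}=\frac{\sigma_R(\sigma_R+\sigma_{R+1})}{\sigma_R^2-\sigma_{R+1}^2}\le\sqrt2\,\|C\|_2\,\frac{\sigma_R}{\alpha_R}\le\sqrt2\,a_R ,
$$
and recall that $\mathbb E\Delta_N\le2\kappa/\sqrt N$. $\square$

#### C.2 Data Observed on a Regular Grid

By Lemma B.1, it suffices to bound $\|\widehat C_N^K-C\|_2$. Under (S1), the proof in [10] uses the finiteness of $\sup_{u,v}\operatorname{Var}(X(u)X(v))$. We assume a fourth moment only for the $\mathcal L_2$ norm of $X$, so we use the following variant of the computation above.

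**Lemma C.1.** *Let $Y$ be a random element with covariance $\Sigma$, and let $\widehat\Sigma_N$ be the empirical covariance of $N$ independent copies. Suppose that $\|Y-\mathbb EY\|^2\le U+V$ for random variables $U,V\ge0$ with $\mathbb EU^2<\infty$ and $\mathbb EV<\infty$. Then*
$$
\mathbb E\|\widehat\Sigma_N-\Sigma\|_2\le2\big(\mathbb EU^2/N\big)^{1/2}+3\,\mathbb EV .
$$

*Proof.* We may assume that $\mathbb EY=0$ and that the sample comes from independent copies of $(Y,U,V)$. With the convention $0/0=0$, split $Y\otimes Y=\xi+\eta$, where
$$
\xi=\frac{U}{U+V}\,Y\otimes Y,\qquad \eta=\frac{V}{U+V}\,Y\otimes Y .
$$
Then $\|\xi\|_2\le U$, $\|\eta\|_2\le V$, and
$$
\widehat\Sigma_N-\Sigma=(\bar\xi-\mathbb E\xi)+(\bar\eta-\mathbb E\eta)-\bar Y\otimes\bar Y .
$$
By (2.1), the first and third terms have expected norms at most $(\mathbb EU^2/N)^{1/2}$ and $(\mathbb EU+\mathbb EV)/N$. By the triangle inequality, the second has expected norm at most $2\,\mathbb EV$. Adding the three bounds proves the lemma. $\square$

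*Proof of Theorem 2.* We drop the index $n$ and write $\Sigma$ for the covariance of $Y^K$. On $I_p\times I_q$, its kernel equals
$$
\operatorname{Cov}(X^K[p],X^K[q])+\nu^2\mathbf 1\{p=q\}.
$$
The first summand is a value or an average of $c$ on $I_p\times I_q$, a set of diameter $\sqrt2h$. The second is supported on a set of measure $1/P$. Thus
$$
\|\Sigma-C\|_2\le\sqrt2Lh+\nu^2/\sqrt P . \tag{C.1}
$$

Let $Z=X-\mathbb EX$ and $Q=P^{-1}\sum_pE[p]^2$. Jensen's inequality gives $\mathbb EQ^2\le\gamma^2$. Fix $\delta\in(0,1)$ and set
$$
U=3\delta^{-2}\|Z\|^2+3Q,\qquad\text{so that}\qquad(\mathbb EU^2)^{1/2}\le3(\delta^{-2}\kappa+\gamma).
$$
We claim that $\|Y^K-\mathbb EY^K\|^2\le U+V$ for some $V\ge0$ with $\mathbb EV\le6L\delta h$.

Under (S2) we can take $V=0$, since averaging over pixels does not increase the $\mathcal L_2$ norm.

Under (S1), shrink each pixel towards its sampling point by setting $J_p=u_p+\delta(I_p-u_p)\subset I_p$. This set has area $\delta^2/P$ and lies within distance $\delta h$ of $u_p$. For $u\in J_p$,
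$$
(Z(u_p)+E[p])^2\le3Z(u)^2+3E[p]^2+3(Z(u_p)-Z(u))^2 .
$$
Averaging over $u\in J_p$ and then over $p$ gives $\|Y^K-\mathbb EY^K\|^2\le U+V$, where
$$
V=3\delta^{-2}\sum_p\int_{J_p}(Z(u_p)-Z(u))^2\,du .
$$
The Lipschitz condition yields
$$
\mathbb E(Z(v)-Z(u))^2=c(u,u)-2c(u,v)+c(v,v)\le2L|u-v| .
$$
Hence $\mathbb EV\le6L\delta h$, as claimed.

Under either scheme, Lemma C.1 now shows that
$$
\mathbb E\|\widehat C_N^K-\Sigma\|_2\le\frac{6(\delta^{-2}\kappa+\gamma)}{\sqrt N}+18L\delta h .
$$
Choose $\delta=\varepsilon/18$ and $M=12(\delta^{-2}\kappa+\gamma)/\varepsilon$. By Markov's inequality, with probability at least $1-\varepsilon$,
$$
\|\widehat C_N^K-\Sigma\|_2\le\frac{M}{2\sqrt N}+Lh .
$$
On this event, add (C.1) and apply Lemma B.1 with $F=\widehat C_N^K$. The theorem follows because $2(1+\sqrt2)<5$. $\square$

#### C.3 Unbalanced Design

*Proof of Theorem 3.* Lemma B.1 with $F=\widetilde C_N$ and the triangle inequality give, for every $R$,
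$$
\|\widetilde C_{R,N}-C\|_2\le\beta_R+2\|\widetilde C_N-\widehat C_N\|_2+2\Delta_N .
$$
The middle term is $\mathcal O_{\mathbb P}(b_N)$ by assumption, and the last is $\mathcal O_{\mathbb P}(N^{-1/2})$ by (4.1). $\square$

## References

Statement numbers for [3], [5] and [10] refer to the arXiv versions.

[1] Achlioptas, D. and McSherry, F. (2007). Fast computation of low-rank matrix approximations. *Journal of the ACM* **54**(2), Article 9.

[2] Bosq, D. (2000). *Linear Processes in Function Spaces*. Springer.

[3] Breiding, P. and Vannieuwenhoven, N. (2021). Sensitivity of low-rank matrix recovery. arXiv:2103.00531.

[4] Devroye, L. and Lugosi, G. (2001). *Combinatorial Methods in Density Estimation*. Springer.

[5] Drineas, P. and Ipsen, I. C. F. (2018). Low-rank matrix approximations do not need a singular value gap. arXiv:1801.00670.

[6] Eckart, C. and Young, G. (1936). The approximation of one matrix by another of lower rank. *Psychometrika* **1** 211–218.

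[7] Federer, H. (1959). Curvature measures. *Transactions of the American Mathematical Society* **93** 418–491.

[8] Hsing, T. and Eubank, R. (2015). *Theoretical Foundations of Functional Data Analysis, with an Introduction to Linear Operators*. Wiley.

[9] Luke, D. R. (2011). Prox-regularity of rank constraint sets and implications for algorithms. arXiv:1112.0526.

[10] Masak, T., Sarkar, S. and Panaretos, V. M. (2020). Separable expansions for covariance estimation. arXiv:2007.12175. Journal version: Separable expansions for covariance estimation via the partial inner product, *Biometrika* **110** (2023) 225–247.

[11] Puchkin, N. and Rakhuba, M. (2024). Dimension-free structured covariance estimation. *Conference on Learning Theory*, PMLR **247**. arXiv:2402.10032.

[12] Schmidt, E. (1907). Zur Theorie der linearen und nichtlinearen Integralgleichungen. I. *Mathematische Annalen* **63** 433–476.

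[13] Tsiligkaridis, T. and Hero, A. O. (2013). Covariance estimation in high dimensions via Kronecker product expansions. *IEEE Transactions on Signal Processing* **61** 5347–5360.

[14] Van Loan, C. F. and Pitsianis, N. (1993). Approximation with Kronecker products. In *Linear Algebra for Large Scale and Real-Time Applications* 293–314. Springer.
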